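# The Best Accuracy of Sparse Regression via $L_\infty$ Loss on Random Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

In composite fuselage assembly, actuator forces can be chosen by minimizing the maximum gap plus an $\ell_1$ penalty, and then refitting on the selected locations. Du, Cao, Hunt, Huo and Shi bounded the error of the penalized estimator by $O(\sigma\sqrt{S\log p/n})$, assuming a restricted eigenvalue condition and small absolute column sums. We determine the best accuracy of this estimator on the standard Gaussian design, whose column sums are large. Put
$$r_*=\frac1{\sqrt{\log(n/S)\,\log(p/S)}}.$$
Suppose that the noise is Gaussian, that $n/S,\,p/S\to\infty$, and that the $S$ nonzero coefficients have magnitude at least $\sigma r_*$. We prove that the entire regularization path stays at distance at least $(1-o_P(1))\sigma r_*$ from the truth. An explicit tuning attains this value, including the constant, when $\log\log(p/S)=o(\log(n/S))$.

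Better variable selection does not help. For $p\ge n$ and $S\ge2$, a lower bound of the same order holds for every vertex solution of an $\ell_\infty$ refit, however its variables are chosen. This second bound covers all designs with independent, centered, uniformly sub-Gaussian entries.

## 1 Introduction

When two fuselages are joined, the quality of the join is governed by the largest gap along the interface, and only a few actuators are available to close it. Du, Cao, Hunt, Huo and Shi [1] therefore proposed an $\ell_\infty$ regression with an $\ell_1$ penalty, followed by an unpenalized $\ell_\infty$ refit.

They analyzed the first step with $n$ observations, $p$ variables, $S$ nonzero coefficients and noise level $\sigma$. Under a restricted eigenvalue (RE) condition, their Theorem 3.4 bounds the error by $O(\sigma\sqrt{S\log p})$. If each column of the design also has $\ell_1$ norm $O(\sqrt n)$, their Theorem 3.5 improves this to $O(\sigma\sqrt{S\log p/n})$, the rate of the lasso [2].

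Two questions remain. (1) The examples of RE designs named in [1] are Gaussian and Rademacher matrices, whose columns have $\ell_1$ norm of order $n$. Can a finer analysis or a better tuning give the fast rate on these designs? (2) If not, can refitting or a better selection rule restore it?

This paper answers both questions negatively for Gaussian noise. On the Gaussian design we find the best error over all tunings, with its exact constant, under the conditions in the abstract. For example, let $p=n^2$ and $S=\sqrt n$, and let the nonzero coefficients have magnitude $\sigma$. The best point of the path then has error
$$(1+o_P(1))\frac{2\sigma}{\sqrt3\,\log n},$$
even if it is chosen with knowledge of the truth. The lasso has error $O_P(\sigma n^{-1/4}\sqrt{\log n})$ on the same data.

The obstruction has a simple explanation. A vertex solution with $k$ nonzero coefficients has $k$ residuals tied at the maximum. The $k$ largest noise values are not tied, and a sparse vector must move a definite distance to level them.

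### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\beta\|_0$ for the number of nonzero entries, and $x_+=\max(x,0)$. Subvectors and submatrices are denoted by $\beta_J$ and $X_{I,J}$. For $Z\sim N(0,1)$ and $x\ge0$, let
$$Q(x)=\mathbb P(|Z|>x),\qquad \mu(x)=\mathbb E\big[(|Z|-x)^2\,\big|\,|Z|>x\big].$$
Thus $\mu(0)=1$, and $\mu(x)\sim2/x^2$ as $x\to\infty$. We put
$$L_n=\log(n/S),\qquad L_p=\log(p/S),\qquad r_*=(L_nL_p)^{-1/2}.$$
Asymptotic statements about the solutions of a problem hold simultaneously for all its solutions.

### 1.2 Outline

Section 2 recalls the estimators and discusses earlier work. Section 3 states the results, Section 4 evaluates them in a polynomial regime, and Section 5 concludes. The proofs are in the Appendix.

## 2 Physical model

In [1], $Y\in\mathbb R^n$ is the weighted initial gap and $\beta\in\mathbb R^p$ is the vector of forces. By linear elasticity, the gap after control is $Y-X\beta$ for a known matrix $X$. The actuators are selected by solving, for some $\lambda>0$,
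$$\min_\beta\ \|Y-X\beta\|_\infty+\lambda\|\beta\|_1.\tag{1}$$
The constrained form of this problem is
$$\min_\beta\ \|\beta\|_1\quad\text{subject to}\quad\|Y-X\beta\|_\infty\le\sigma t.\tag{2}$$
The *path* $\mathcal P$ is the union of the solution sets of (2) over all $t\ge0$. It contains every solution of (1). Once a set $J$ of locations has been selected, the forces are refitted by
$$\min_\beta\ \|Y-X\beta\|_\infty\quad\text{subject to}\quad\operatorname{supp}(\beta)\subset J.\tag{3}$$

Two lines of statistical work are close to these problems.

The first concerns the Chebyshev estimator. Knight [3] derived its limit law in fixed dimension. Yi and Neykov [4] proved finite-sample bounds for uniform noise, and showed that (1) can then converge faster than the lasso. Sifaou, Kammoun and Alouini [5] analyzed the analogue of (2) with the Euclidean norm, for $p$ proportional to $n$.

The second concerns the endpoint $t=0$, which is basis pursuit on noisy data. Muthukumar et al. [6] and Chatterji and Long [7] gave logarithmic lower bounds for sparse interpolators. Wang, Donhauser and Yang [8] proved that the squared error on the Gaussian design is asymptotic to $\sigma^2/\log(p/n)$, under growth conditions on $S$ and $p$. Kur and Pathak [9] obtained the next term.

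These lower bounds use the fact that an interpolator must absorb all of the noise. They leave open how much is gained by taking $t>0$, when the constraint may be active in only a small fraction of the rows. To our knowledge, no lower bound valid along the whole path was known for Gaussian noise.

We borrow several ideas. The use of submatrix norms follows [7]. As in [5, 8], the exact constants rest on Gordon's inequality [10] in its convex form [11]. The distance to a scaled subdifferential is a standard tool [12], and locating an error by convexity in the radius is in the spirit of Chatterjee [13].

## 3 Theoretical Results

### 3.1 Model in statistical language

We consider
$$Y=X\beta^*+\epsilon,\qquad\|\beta^*\|_0\le S,$$
with deterministic $\beta^*$ and $S\ge1$. In the *Gaussian model*, $X$ has independent $N(0,1)$ entries and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. This design satisfies the RE condition with high probability when $n\ge CS\log p$ [14].

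### 3.2 Main results

#### 3.2.1 Equioscillation and assumptions

**Definition 3.1.** A vector $\beta$ *equioscillates* if $|(Y-X\beta)_i|=\|Y-X\beta\|_\infty$ for at least $\|\beta\|_0$ indices $i$.

**Lemma 3.2.** *Every vertex of the solution set of (1), (2) or (3) equioscillates. If $X$ has a density, then almost surely every point of $\mathcal P$ equioscillates, and so does every solution of (3) for every $J$ with $|J|\le n$.*

Our first lower bound needs only the following two assumptions.

**Assumption 3.3.** For $1\le m\le\min(n,p)$, every submatrix of $X$ with $m$ rows and at most $12m$ columns has operator norm at most $\kappa\sqrt{m\log(enp/m^2)}$.

For independent, centered, sub-Gaussian entries, this holds with probability at least $1-(np)^{-1/2}$, with $\kappa$ depending only on the largest sub-Gaussian norm (Appendix A.2). In particular, it covers Gaussian and Rademacher designs.

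**Assumption 3.4.** The errors are i.i.d. The function $H(x)=-\log\mathbb P(|\epsilon_1|>\sigma x)$ is finite and differentiable on $[0,\infty)$, with $H(0)=0$ and $H'\le B(1+H)^\omega$ for some $B>0$ and $\omega\ge0$.

Gaussian noise satisfies this with $\omega=1/2$, and Laplace noise with $\omega=0$. Bounded noise is excluded.

#### 3.2.2 Estimation error lower-bounds

**Theorem 3.5.** *Suppose that Assumptions 3.3 and 3.4 hold and that $2\le S\le\min(n,p)$. Let $\tau$ be the distance from $\beta^*$ to the set of vectors with at most $S/2$ nonzero entries. For each $\gamma\in(0,1)$ there is $c=c(\gamma,B,\omega)>0$ such that, with probability at least $1-\gamma$, every equioscillating $\beta$ satisfies*
$$\|\beta-\beta^*\|\ge\min\left\{\tau,\ \frac{c\,\sigma}{\kappa\,\log^\omega(en/S)\sqrt{\log(enp/S^2)}}\right\}.$$

The bound is simultaneous, so the set $J$ in (3) may depend on the data and on $\beta^*$. Best subset selection with the $\ell_\infty$ loss is one example. Some dependence on the signal is necessary, because the zero vector equioscillates.

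For Gaussian noise, $p\ge n\ge 2S$ and bounded $\kappa$, the second term has order $\sigma r_*$. Our main theorem gives the exact constant for the path. It also allows $S=1$ and $p<n$.

**Theorem 3.6.** *In the Gaussian model, let $n/S\to\infty$ and $p/S\to\infty$. Suppose that $\beta^*$ has exactly $S$ nonzero entries, each of magnitude at least $\sigma r_*$. Then*
$$\inf_{\beta\in\mathcal P}\|\beta-\beta^*\|^2\ge(1-o_P(1))\,\frac{\sigma^2}{\log(n/S)\log(p/S)}.$$

#### 3.2.3 Matching upper-bound

The next theorem gives the error as a function of the tuning. It needs no lower bound on the coefficients.

**Theorem 3.7.** *In the Gaussian model, let $t=t_n\ge0$ be deterministic and put $k=nQ(t)$. Suppose that $p/k\to\infty$ and $S\log^2(p/k)=o(k)$. Then (2) is feasible with probability tending to one, and its solutions satisfy*
$$\|\hat\beta-\beta^*\|^2=(1+o_P(1))\,\frac{\sigma^2\mu(t)}{\log(p/k)}.$$

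At $t=0$ this recovers the leading term found in [8]. A different choice of $t$ shows that Theorem 3.6 is sharp.

**Corollary 3.8.** *Under the assumptions of Theorem 3.6, suppose also that $\log\log(p/S)=o(\log(n/S))$. Then*
$$\inf_{\beta\in\mathcal P}\|\beta-\beta^*\|^2=(1+o_P(1))\,\frac{\sigma^2}{\log(n/S)\log(p/S)}.$$
*This value is attained by the tuning defined by $nQ(t)=S\log^3(p/S)$.*

Points of the path equioscillate. Hence, in this setting and for $p\ge n$, Theorem 3.5 is also sharp up to a constant.

#### 3.2.4 Error of the refit

**Proposition 3.9.** *In the Gaussian model, let $S=\|\beta^*\|_0\to\infty$ and $n/S\to\infty$. The solutions of (3) with $J=\operatorname{supp}(\beta^*)$ satisfy*
$$\|\tilde\beta-\beta^*\|^2=(1+o_P(1))\,\frac{\sigma^2}{\log(n/S)}.$$

The refit was introduced in [1] to reduce bias. When both Corollary 3.8 and Proposition 3.9 apply, refitting on the *true* support has a squared error larger than that of the best penalized fit by the factor $\log(p/S)$.

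## 4 Case study

Consider the Gaussian model with $p\sim n^\alpha$ and $S\sim n^\zeta$, where $0<\zeta<1\le\alpha$. Let the $S$ nonzero coefficients have magnitude at least $\sigma$. The first row below follows from [2, 14], and the others from Section 3.

| Estimator | Euclidean error divided by $\sigma$, in probability |
|---|---|
| Lasso | $O\big(n^{-(1-\zeta)/2}\sqrt{\log n}\big)$ |
| Best point of $\mathcal P$ | $\sim\big[(1-\zeta)(\alpha-\zeta)\big]^{-1/2}/\log n$ |
| (2) with $t^2=2v\log n$, $0<v<1-\zeta$ | $\sim\big[v(\alpha-1+v)\big]^{-1/2}/\log n$ |
| Refit on any set of at most $n$ variables | at least of order $1/\log n$ |
| Refit on the true support | $\sim\big[(1-\zeta)\log n\big]^{-1/2}$ |

In this regime the lasso reaches accuracy $\eta\sigma$ with a sample size polynomial in $1/\eta$. Each of the $\ell_\infty$ procedures needs a sample size at least exponential in $1/\eta$.

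## 5 Conclusions

The column-sum condition in Theorem 3.5 of [1] cannot be dropped. In the regime of Section 4, the RE condition holds and the noise is Gaussian, yet no tuning and no choice of variables for the refit gives a polynomial rate. The best error of the penalized estimator there is $(1+o_P(1))\sigma r_*$.

These results concern the estimation of $\beta^*$. They do not bear on the reduction of the measured gap reported in [1], or on the fast rates for uniform noise in [4]. The exact constants are proved only in the Gaussian model.

# Appendix

## A Proofs in Section 3.2

### A.1 Proof of Lemma 3.2

Let $\beta$ be a solution with support $J_0$, and let $I$ be the set of rows with maximal absolute residual. Suppose that $|I|<|J_0|$.

Take any $v$ supported on $J_0$ with $(Xv)_I=0$. For small $|s|$, the loss at $\beta+sv$ is unchanged, and
$$\|\beta+sv\|_1=\|\beta\|_1+s\,\operatorname{sign}(\beta_{J_0})^\top v_{J_0}.$$
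In (1) and (2), optimality forces the last inner product to vanish. So in all three problems $\beta+sv$ is also a solution. A nonzero such $v$ exists, and hence $\beta$ is not a vertex.

Now let $X$ have a density. For $\beta\in\mathcal P$, the same argument puts $\operatorname{sign}(\beta_{J_0})$ in the row space of $X_{I,J_0}$. This is a null event for each of the finitely many choices of signs and sets with $|I|<|J_0|$.

For (3) with $|J|\le n$, we have $|I|<n$, so the loss is positive. Almost surely $X_{I,J_0}$ has full row rank. Some direction then decreases every absolute residual in $I$, which contradicts optimality. ∎

### A.2 Proof of Theorem 3.5

Let $\beta$ equioscillate, and put $k=\|\beta\|_0$ and $\nu=\beta-\beta^*$. If $k\le S/2$, then $\|\nu\|\ge\tau$. Otherwise $2\le k\le\min(n,p)$. Set $m=\lfloor(k+1)/3\rfloor\ge1$. Then
$$2m\le3m-1\le k\le4m,\qquad S<8m,\qquad\|\nu\|_0\le12m.$$

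Let $\xi_1\ge\dots\ge\xi_n$ be the ordered values of $|\epsilon_i|$, and let $w=\|\epsilon-X\nu\|_\infty$. On the $m$ rows with the largest absolute errors, $|(X\nu)_i|\ge\xi_m-w$.

At least $k$ rows have absolute residual $w$. At least $k-(2m-1)\ge m$ of them have $|\epsilon_i|\le\xi_{2m}$, and on these rows $|(X\nu)_i|\ge w-\xi_{2m}$.

One of the two bounds is at least $(\xi_m-\xi_{2m})/2$. Applying Assumption 3.3 to the corresponding $m$ rows gives
$$\|\nu\|\ge\frac{\xi_m-\xi_{2m}}{2\kappa\sqrt{\log(enp/m^2)}}.\tag{4}$$

The variables $E_j=H(\xi_j/\sigma)$ are the decreasing order statistics of $n$ independent standard exponentials. By Rényi's representation, the variables $j(E_j-E_{j+1})$ are independent standard exponentials. So $2m(E_m-E_{2m})$ is at least a sum of $m$ of them. For $\delta=\gamma/(3e)$ we obtain
$$\mathbb P\Big(E_m-E_{2m}\le\frac\delta2\Big)\le\frac{(\delta m)^m}{m!}\le(e\delta)^m,$$
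$$\mathbb P\Big(E_m>\log\frac n{\delta m}\Big)\le\binom nm\Big(\frac{\delta m}n\Big)^m\le(e\delta)^m.$$
These probabilities sum over $m\ge1$ to at most $\gamma$. Outside these events, the mean value theorem gives, for all $m\le n/2$,
$$\xi_m-\xi_{2m}\ge\frac{\sigma(E_m-E_{2m})}{B(1+E_m)^\omega}\ge\frac{\sigma\delta}{2B\log^\omega(en/(\delta m))}.$$
Insert this in (4) and use $m>S/8$. ∎

*Verification of Assumption 3.3 for sub-Gaussian designs.* Put $\Lambda_m=\log(enp/m^2)\ge1$ and $m'=\min(12m,p)$. There are at most $(en/m)^m(ep/m)^{12m}\le e^{13m\Lambda_m}$ submatrices of size $m\times m'$.

By [15, Theorem 4.4.5], each has norm at most $C(\sqrt m+\sqrt{m'}+x)$ with probability at least $1-2e^{-x^2}$, where $C$ depends only on the sub-Gaussian norm. Take $x^2=15m\Lambda_m$. Since $m\Lambda_m\ge\max\{m,\log(e\sqrt{np})\}$, the total failure probability is at most $\sum_m2e^{-2m\Lambda_m}\le(np)^{-1/2}$.

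### A.3 Lemmas for the Gaussian model

By scaling, assume $\sigma=1$. We use the standard bounds
$$Q(x)\le e^{-x^2/2},\qquad x\le-(\log Q)'(x)\le x+1.\tag{5}$$
They imply that $-\log Q(x)\sim x^2/2$. They also imply that, given $|Z|>x$, the variable $x(|Z|-x)$ converges with all its moments to a standard exponential. Hence $\mu(x)\asymp(1+x)^{-2}$ and $\mathbb E(|Z|-x)_+^4\le CQ(x)\mu(x)^2$. By Chebyshev's inequality, independent standard normals satisfy
$$\sum_{i=1}^n(|Z_i|-x)_+^2=(1+o_P(1))\,nQ(x)\mu(x)\quad\text{if }nQ(x)\to\infty.\tag{6}$$

If $F\ge0$ is an $s$-Lipschitz function of a standard Gaussian vector, then Gaussian concentration and $\operatorname{Var}F\le s^2$ give, for $A\ge0$,
$$\mathbb P\big(|F-\sqrt{\mathbb EF^2}|>s(1+A)\big)\le2e^{-A^2/2}.\tag{7}$$

**The constraint.** In the rest of this subsection $\epsilon$ is fixed, and all probabilities are conditional on it. Let $g\in\mathbb R^n$ and $h\in\mathbb R^p$ be independent standard Gaussian vectors. Define
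$$\mathcal F_t=\{\nu:\|\epsilon-X\nu\|_\infty\le t\},\qquad\hat D_t(x)=\operatorname{dist}\big(\epsilon+xg,[-t,t]^n\big),$$
$$D_t(x)^2=\mathbb E_g\hat D_t(x)^2,\qquad K_t(x)=\sum_{i=1}^n\mathbb P_g(|\epsilon_i+xg_i|>t).$$
Both $\hat D_t$ and $D_t$ are convex in $x$. Gaussian integration by parts and integration of the tail give
$$\frac d{dx}D_t(x)^2=2xK_t(x),\qquad D_t(x)^2=\int_0^\infty2yK_{t+y}(x)\,dy.\tag{8}$$
In particular, $D_t$ is nondecreasing on $[0,\infty)$.

**Lemma A.1.** *Let $V\subset\mathbb R^p$ be nonempty and compact. Then*

(i) $\mathbb P(V\cap\mathcal F_t\ne\emptyset)\le2\,\mathbb P\big(\hat D_t(\|\nu\|)\le(h^\top\nu)_+\text{ for some }\nu\in V\big)$;

(ii) *if $V$ is convex,* $\mathbb P(V\cap\mathcal F_t=\emptyset)\le2\,\mathbb P\big(\hat D_t(\|\nu\|)>h^\top\nu\text{ for all }\nu\in V\big)$.

*Proof.* We use the following theorem [11, (16) and (21)]. For nonempty compact sets $V,W$ and a continuous function $\psi$, put
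$$\Phi=\min_{\nu\in V}\max_{u\in W}\{u^\top X\nu+\psi(\nu,u)\},\qquad
\phi=\min_{\nu\in V}\max_{u\in W}\{\|\nu\|g^\top u+\|u\|h^\top\nu+\psi(\nu,u)\}.$$
Then $\mathbb P(\Phi<c)\le2\mathbb P(\phi\le c)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>c)\le2\mathbb P(\phi\ge c)$.

Take $W$ to be the unit ball and $\psi=u^\top\epsilon-t\|u\|_1$, and change the signs of $X$ and $h$. Then
$$\Phi=\min_{\nu\in V}\operatorname{dist}(\epsilon-X\nu,[-t,t]^n),\qquad\phi=\min_{\nu\in V}\big(\tilde D(\|\nu\|)-h^\top\nu\big)_+,$$
where $\tilde D(x)=\max_{\|u\|=1}\{u^\top(\epsilon+xg)-t\|u\|_1\}$. We have $\tilde D_+=\hat D_t$. Letting $c\downarrow0$ proves both claims. ∎

**The penalty.** Choose $T\supset\operatorname{supp}(\beta^*)$ with $|T|=S$, and signs $z\in\{\pm1\}^T$ with $z_j\beta^*_j=|\beta_j^*|$. Put $f(\nu)=z^\top\nu_T+\|\nu_{T^c}\|_1$. Then
$$-\sqrt S\|\nu\|\le f(\nu)\le\|\beta^*+\nu\|_1-\|\beta^*\|_1\le f(\nu)+2\sqrt S\|\nu\|.\tag{9}$$
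The middle inequality is an equality when $\|\nu\|\le\min_{j\in T}|\beta_j^*|$.

For $\theta\ge0$, let $\hat R(\theta)^2=\sum_{j\notin T}(|h_j|-\theta)_+^2$ and
$$\hat M(\theta)=\max_{\|v\|\le1}\{h^\top v-\theta f(v)\}=\big(\|h_T-\theta z\|^2+\hat R(\theta)^2\big)^{1/2}.$$
With $p'=p-S$, their deterministic counterparts are
$$R(\theta)^2=p'Q(\theta)\mu(\theta),\qquad M(\theta)^2=S\theta^2+R(\theta)^2.$$
The function $R$ is the $L^2$ norm of the nonnegative convex function $\hat R$. So $R$ and $M$ are convex. Also $M$ is differentiable with $M'\le\sqrt S$. Since $\mathbb E[|Z|(|Z|-\theta)_+]=Q(\theta)$, differentiation gives
$$G(\theta):=M(\theta)-\theta M'(\theta)=\frac{p'Q(\theta)}{M(\theta)}.\tag{10}$$

**Lemma A.2.** *As $L_p\to\infty$, we eventually have, uniformly in $\theta\ge0$,*
$$M(\theta)^2\ge SL_p,\qquad G(\theta)\le(1+o(1))L_pM(\theta).\tag{11}$$
*Moreover, fix $\delta>0$ and let $L_p$ be large enough in terms of $\delta$. For every $A\ge0$, with probability at least $1-Ce^{-A^2/2}$,*
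$$|\hat M(\theta)-M(\theta)|\le\delta M(\theta)+2A\quad\text{for all }\theta\ge0.\tag{12}$$

*Proof.* The first bound in (11) is clear for $\theta^2\ge L_p$. For smaller $\theta$, we have $R(\theta)^2\ge R(\sqrt{L_p})^2=Se^{(1/2-o(1))L_p}$.

By (10), $G/M\le\min\{1/\mu(\theta),\,p'Q(\theta)/(S\theta^2)\}$. The first term is at most $(1+o(1))L_p$ when $\theta^2\le2L_p$. Otherwise the second is at most one, by (5).

For (12), apply (7) to $\hat R(\theta)$ with $A+\sqrt{R(\theta)}$ in place of $A$. Do this at $\theta=0$ and at every $\theta$ for which $R(\theta)$ is a positive integer. The failure probabilities sum to at most $Ce^{-A^2/2}$. Both $R$ and $\hat R$ are nonincreasing and nonnegative, so outside these events
$$|\hat R(\theta)-R(\theta)|\le2+A+\sqrt{R(\theta)+1}\quad\text{for all }\theta.$$
By (7) we may also assume $\|h_T\|\le\sqrt S+1+A$. Therefore
$$|\hat M-M|\le\|h_T\|+|\hat R-R|\le\sqrt S+3+\sqrt{M+1}+2A.$$
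Now use $M\ge\sqrt{SL_p}$. ∎

**Comparison of the two.** Fix $\delta\in(0,1/10)$ and put
$$\Psi(\theta)=(1-\delta)G(\theta)-2\delta M(\theta).$$
We say that $\theta$ *matches* $t$ at radius $r>0$ if
$$|D_t(r)-r\Psi(\theta)|\le\delta rM(\theta).$$
Matching implies $D_t(r)\le rG(\theta)$.

**Lemma A.3.** *Let $L_p$ be large enough in terms of $\delta$, and let $\theta$ match $t$ at radius $r$. Write $M=M(\theta)$ and $b=-(1-\delta)rM'(\theta)$. Each conclusion below holds with probability at least $1-C\exp(-\delta^2M^2/128)$.*

(a) *Some $\nu\in\mathcal F_t$ has $\|\nu\|\le r$ and $f(\nu)\le b$.*

(b) *Suppose that $s\in(0,2r]$ satisfies*
$$D_t(s)-D_t(r)-(s-r)M\ge11\delta rM.\tag{13}$$
*Then every $\nu\in\mathcal F_t$ with $\theta f(\nu)\le\theta b+\delta rM$ satisfies $\|\nu\|>s$ if $s<r$, and $\|\nu\|<s$ if $s>r$.*

*Proof.* Apply (12) with $A=\delta M/4$ and (7) with $A=\delta M/8\ge1$. With the stated probability,
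$$|\hat M(\theta')-M(\theta')|\le\delta M(\theta')+\tfrac12\delta M\quad\text{for all }\theta'\ge0,$$
$$|\hat D_t(x)-D_t(x)|\le\tfrac12\delta rM\quad\text{for }x\in\{r,s\}.$$
We show that these inequalities exclude the auxiliary events in Lemma A.1.

(a) Let $V=\{\nu:\|\nu\|\le r,\ f(\nu)\le b\}$. This set is convex, and it is nonempty because $b\ge-r\sqrt S$. By the minimax theorem,
$$\max_{\nu\in V}h^\top\nu=\inf_{\theta'\ge0}\{\theta'b+r\hat M(\theta')\}\ge\inf_{\theta'\ge0}\{\theta'b+(1-\delta)rM(\theta')\}-\tfrac12\delta rM.$$
By convexity and the choice of $b$, the last infimum is attained at $\theta$. It equals $(1-\delta)rG(\theta)=r\Psi(\theta)+2\delta rM$. Matching now gives
$$\max_{\nu\in V}h^\top\nu\ge D_t(r)+\tfrac12\delta rM\ge\max\{\hat D_t(0),\hat D_t(r)\},$$
where we used $\hat D_t(0)=D_t(0)\le D_t(r)$. Since $\hat D_t$ is convex, a maximizer satisfies $h^\top\nu\ge\hat D_t(\|\nu\|)$. Apply Lemma A.1(ii).

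(b) Put $M^+=(1+2\delta)M$, so that $M^+\ge\max\{\hat M(\theta),\theta\sqrt S\}$. By the definition of $\hat M$ and by (9), every $\nu$ with $\theta f(\nu)\le\theta b+\delta rM$ satisfies
$$(h^\top\nu)_+\le\theta f(\nu)+M^+\|\nu\|\le\theta b+\delta rM+M^+\|\nu\|.$$
Consider the convex function $U(x)=\hat D_t(x)-\theta b-\delta rM-M^+x$. Since $\theta b=(1-\delta)r(G(\theta)-M)$,
$$U(r)=\hat D_t(r)-r\Psi(\theta)-6\delta rM\ge-\tfrac{15}2\delta rM.$$
By (13) and $|s-r|\le r$,
$$U(s)-U(r)\ge(11-1-2)\delta rM=8\delta rM.$$
Thus $U(s)>\max\{0,U(r)\}$. By convexity, $U>0$ on $[0,s]$ if $s<r$, and on $[s,\infty)$ if $s>r$.

Apply Lemma A.1(i) to the vectors with $\theta f(\nu)\le\theta b+\delta rM$ whose norm lies in this interval. If the interval is unbounded, exhaust it by compact intervals. ∎

### A.4 Proof of Theorem 3.6

Fix $\eta\in(0,1/4)$ and set
$$r=(1-2\eta)r_*,\qquad s=(1-\eta)r,\qquad\delta=\eta^2/11.$$
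It suffices to show that, with probability tending to one, every point of $\mathcal P$ is farther than $s$ from $\beta^*$.

**Step 1: a property of the noise.** We claim that, with probability tending to one, for all $t\ge0$,
$$K_t(r)\ge S\sqrt{L_p}\quad\Longrightarrow\quad K_t(r)\le(1+\eta)L_nD_t(r)^2.\tag{14}$$
We may assume $n\ge S\sqrt{L_p}$, since otherwise the premise never holds. Put
$$\bar K_t=\mathbb EK_t(r)=nQ\big(t/\sqrt{1+r^2}\big).$$
The variable $K_t(r)$ is a sum of independent terms in $[0,1]$, so its variance is at most $\bar K_t$.

For fixed $\rho>0$, apply Chebyshev's inequality at the points where $\bar K_t=(1+\rho)^iL_p^{1/4}$, $i=0,1,\dots$. The probability of a relative error above $\rho$ at any of them is $O(\rho^{-3}L_p^{-1/4})$. Both $K_t(r)$ and $\bar K_t$ are monotone in $t$ and equal $n$ at $t=0$. Hence
$$K_t(r)=(1+o_P(1))\bar K_t\quad\text{uniformly on }\{t:\bar K_t\ge L_p^{1/4}\}.\tag{15}$$

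By (15) and monotonicity, every $t$ satisfying the premise of (14) has $\bar K_t\ge S\sqrt{L_p}/2\ge S$. By (5), it follows that $t/\sqrt{1+r^2}\le x_0:=\sqrt{2L_n}$.

Fix $v_0$. For $0\le v\le v_0$, (5) gives $\bar K_{t+v/x_0}\ge e^{-v-o(1)}\bar K_t$, which eventually exceeds $L_p^{1/4}$. So (8) and (15) yield, uniformly over such $t$,
$$D_t(r)^2\ge(1-o_P(1))\frac{K_t(r)}{L_n}\int_0^{v_0}ve^{-v}\,dv.$$
Taking $v_0$ large proves (14). From now on, fix $\epsilon$ satisfying (14).

**Step 2: every matched pair satisfies (13).** Let $\theta$ match $t$ at radius $r$. Write $M=M(\theta)$, $D=D_t(r)$ and $K=K_t(r)$. By the choice of $s$ and $\delta$, inequality (13) is equivalent to
$$D-D_t(s)\le(1-\eta)\eta rM.$$
This is immediate if $D\le\eta rM/2$. Otherwise, by convexity and (8), it suffices to show that $D_t'(r)=rK/D\le(1-\eta)M$.

If $K<S\sqrt{L_p}$, then (11) gives
$$\frac{rK}D\le\frac{2S\sqrt{L_p}}{\eta M}\le\frac{2M}{\eta\sqrt{L_p}}=o(M).$$
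If $K\ge S\sqrt{L_p}$, then (14), the bound $D\le rG(\theta)$ and (11) give
$$\frac{rK}D\le(1+\eta)L_nr^2G(\theta)\le(1+o(1))(1+\eta)(1-2\eta)^2M\le(1-\eta)M.$$
Both estimates are uniform in $t$ and $\theta$.

**Step 3: all tunings at once.** The function $d(t)=D_t(r)/r$ decreases continuously to zero. The function $\Psi$ is continuous, with $\Psi(0)=(1-3\delta)\sqrt{p'}$ and $\Psi(\theta)\to-\infty$ as $\theta\to\infty$.

Let $j^*=\lfloor\Psi(0)\rfloor$. For each integer $0\le j<j^*$, choose $\theta_j$ with $\Psi(\theta_j)=j$, and put
$$\mathcal I_j=\{t\ge0:j\le d(t)\le j+1\},\qquad b_j=-(1-\delta)rM'(\theta_j).$$
Since $\delta M(\theta_j)\ge1$, the value $\theta_j$ matches every $t\in\mathcal I_j$.

For each nonempty $\mathcal I_j$, apply Lemma A.3(a) at its left endpoint and Lemma A.3(b) at its right endpoint. For $j=0$, apply (b) at finite $t$ and let $t\to\infty$, which is allowed because the failure events increase with $t$. The sets $\mathcal F_t$ are nested, so the following hold for all $t\in\mathcal I_j$:

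- some $\nu'\in\mathcal F_t$ has $\|\nu'\|\le r$ and $f(\nu')\le b_j$;
- every $\nu\in\mathcal F_t$ with $f(\nu)\le b_j$ has $\|\nu\|>s$.

Let $\hat\beta=\beta^*+\hat\nu$ solve (2) at such a $t$. Since $r\le\min_{i\in T}|\beta_i^*|$, (9) gives
$$f(\hat\nu)\le\|\hat\beta\|_1-\|\beta^*\|_1\le\|\beta^*+\nu'\|_1-\|\beta^*\|_1=f(\nu')\le b_j.$$
Hence $\|\hat\nu\|>s$.

The remaining tunings have $d(t)\ge j^*$. If there are any, the largest of them has $d(t)=j^*$ and is matched by $\theta_{j^*}:=0$. For $\theta=0$, Lemma A.3(b) places no restriction on $f$. So no vector of norm at most $s$ is feasible at this tuning or at any smaller one.

Finally, (11) gives $M(\theta_j)^2\ge L_p$ and $M(\theta_j)\ge G(\theta_j)/(2L_p)\ge j/(2L_p)$ for all $j\le j^*$. For some $c=c(\eta)>0$, the total failure probability is therefore at most
$$C\sum_{j\ge0}\exp\big(-c(L_p+j^2/L_p^2)\big)=O(L_pe^{-cL_p})\to0.\qquad∎$$

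### A.5 Proof of Theorem 3.7

Put
$$L=\log(p/k),\qquad r=\sqrt{\mu(t)/L},\qquad M_0=\sqrt{k/L}.$$
The assumptions imply $k\to\infty$, $p'\sim p$ and $L_p\to\infty$. Fix $\eta\in(0,1/4)$ and $\delta=\eta^2/30$.

For $0\le x\le2r$, (5) gives
$$0\le\log\frac{\mathbb EK_t(x)}k\le\frac{t(t+1)x^2}2=O(1/L).$$
Since $\operatorname{Var}K_t(x)\le\mathbb EK_t(x)$, we get $\mathbb E|K_t(x)-k|=o(k)$ uniformly in this range. By (8) and Markov's inequality,
$$D_t(x)^2=D_t(0)^2+kx^2+o_P(kr^2).$$
By (6), $D_t(0)^2=(1+o_P(1))kLr^2$. For $s_\pm=(1\pm\eta)r$, it follows that
$$D_t(r)=(1+o_P(1))r\sqrt{kL},\qquad D_t(s_\pm)-D_t(r)=\big(\pm\eta+\tfrac12\eta^2+o_P(1)\big)rM_0.\tag{16}$$

For $c\in[1,1+3\delta]$, define $\theta$ by $p'Q(\theta)=ck$. Uniformly in $c$, we have $\theta^2\sim2L$ and $S\theta^2=o(k/L)$. By (10),
$$M(\theta)\sim\sqrt c\,M_0,\qquad\Psi(\theta)\sim(1-\delta)\sqrt{ckL}.$$
Since $1-\delta<1<(1-\delta)\sqrt{1+3\delta}$, with probability tending to one some such $\theta$ satisfies $r\Psi(\theta)=D_t(r)$. This $\theta$ depends only on $\epsilon$ and matches $t$.

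Write $M=M(\theta)$. Eventually $|M-M_0|\le2\delta M_0$ and $2\theta\sqrt S\le\delta M$. By (16), with probability tending to one,
$$D_t(s_\pm)-D_t(r)-(s_\pm-r)M\ge\big(\tfrac12\eta^2-2\delta\eta-o_P(1)\big)rM_0\ge11\delta rM.$$

We may now apply Lemma A.3, whose failure probability tends to zero by (11). Part (a) gives a feasible $\nu'$ with $\|\nu'\|\le r$ and $f(\nu')\le b$. By (9), every solution $\beta^*+\hat\nu$ of (2) then satisfies
$$\theta f(\hat\nu)\le\theta b+2\theta\sqrt S\,r\le\theta b+\delta rM.$$
Part (b) gives $(1-\eta)r<\|\hat\nu\|<(1+\eta)r$. Since $\eta$ is arbitrary, the theorem follows. ∎

### A.6 Proof of Corollary 3.8

Take $k=SL_p^3$. Then $\log(p/k)\sim L_p$ and $\log(n/k)\sim L_n$, so the tuning is eventually well defined and Theorem 3.7 applies. Also $t^2\sim2L_n$, which gives $\mu(t)\sim1/L_n$. The squared error is therefore $(1+o_P(1))r_*^2$. Theorem 3.6 gives the matching lower bound. ∎

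### A.7 Proof of Proposition 3.9

Put $r=L_n^{-1/2}$ and fix $\eta\in(0,1)$. The function $e^{x^2/2}/x$ on $(0,\infty)$ has its unique minimum at $x=1$. So we can choose $c>0$ such that $\sqrt c\,e^{x^2/2}-x$ is negative at $x=1$ and positive at $x=1\pm\eta$.

Define $t$ by $nQ(t)=cS$, so that $t^2\sim2L_n$. For fixed $x>0$, the entries of $\epsilon+xrg$ are unconditionally independent $N(0,1+x^2r^2)$ variables. By (5), $Q(t/\sqrt{1+x^2r^2})/Q(t)\to e^{x^2}$. Hence (6) and $\|h_T\|=(1+o_P(1))\sqrt S$ give
$$\frac{\hat D_t(xr)-xr\|h_T\|}{r\sqrt S}\longrightarrow\sqrt c\,e^{x^2/2}-x\quad\text{in probability}.$$
With probability tending to one, the convex function $y\mapsto\hat D_t(y)-y\|h_T\|$ is thus negative at $r$ and positive outside $((1-\eta)r,(1+\eta)r)$.

Apply Lemma A.1 to vectors supported on $T$, and average over $\epsilon$. Part (ii), with the ball of radius $r$ and the test vector $rh_T/\|h_T\|$, shows that some such vector lies in $\mathcal F_t$ with probability tending to one. On this event $\tilde\beta-\beta^*\in\mathcal F_t$.

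Part (i), after exhaustion by compact sets, shows that with probability tending to one every vector in $\mathcal F_t$ supported on $T$ has norm in $((1-\eta)r,(1+\eta)r)$. Since $\eta$ is arbitrary, the proposition follows. ∎
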